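# A SHORT CONVERGENCE PROOF FOR A SEQUENTIAL PENALTY FUNCTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Gould's convergence theorem for a sequential penalty function method with extrapolation. The iterates are assumed to be bounded and to have a regular limit point that satisfies the second-order sufficiency condition and near which the second derivatives are Lipschitz continuous. The decreasing penalty parameters are assumed to satisfy $\mu_k^2=o(\mu_{k+1})$. Then the whole sequence converges, and each parameter value ultimately costs at most two function evaluations. A Q-linear or Q-superlinear rate for the parameters gives the same two-step Q-rate for the iterates, unless constraints are present and the fixed multiplier estimate is exact. In this exceptional case, which the original statement does not exclude, an example shows that the assertion about Q-rates is false, although the R-rates remain valid.

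**Key words.** constrained optimization, quadratic penalty function, extrapolation, two-step superlinear convergence

**AMS(MOS) subject classification.** 65K05

## 1. Introduction

This paper concerns the equality constrained problem

$$\text{minimize } f(x)\quad (x\in R^n)\qquad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^t$, $t\ge0$, have continuous second derivatives. Given a fixed vector $u\in R^t$, one may approach (1.1) by approximately minimizing

$$\Phi(x,\mu)=f(x)+u^Tc(x)+\frac1{2\mu}\|c(x)\|^2 \tag{1.2}$$

for a decreasing sequence of positive parameters $\mu_k$.

Gould [10] proposed starting each minimization from an extrapolated point. His main result [10, Thms. 5.11 and 5.14] states that, under regularity assumptions and for $\mu_k^2=o(\mu_{k+1})$, one Newton step from this point ultimately suffices, and that the iterates converge two-step Q-linearly or Q-superlinearly when the $\mu_k$ converge Q-linearly or Q-superlinearly. Related results have since been obtained for other penalty functions (Dussault [6], Benchakroun, Dussault, and Mansouri [2]), for varying $u$ (Dussault [7]), and for a primal-dual method (Armand et al. [1]).

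The proof in [10] follows the size of the gradient of $\Phi$ from step to step. It controls the Hessian by means of Murray's eigenvalue expansions [11] and a continuous null-space basis (Byrd and Schnabel [3]). Near the end, it deduces that the iterates have the form

$$x=x^*+\mu v+o(\mu) \tag{1.3}$$

for a fixed vector $v$. Our simplification is to prove (1.3) first and to use nothing else about the starting point. A single Taylor expansion shows that the extrapolated point satisfies (1.3), and that the Newton step at *any* point satisfying (1.3) has length $o(\mu)$. Over such a distance the Hessian of $\Phi$ changes by only $o(1)$, so the step passes every test in the algorithm. The intermediate gradient estimates, the eigenvalue expansions and the null-space basis are not needed, nor is the trajectory of exact minimizers of $\Phi$.

Several ingredients are borrowed. The identity (2.3), the vector $v$ and the induction that yields a single limit point all appear in [10]. Comparing iterates with the penalty trajectory or its tangent is an idea that goes back to Fiacco and McCormick [8] and is used in [1], [2], and [6]. The verification of the unit stepsize follows Dennis and Moré [4].

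One correction to [10, Thm. 5.14] is necessary. The passage from (1.3) to a Q-rate requires $v\neq0$, which holds precisely when $u$ differs from the Lagrange multiplier vector $\lambda^*$. We prove the theorem in full when $u\ne\lambda^*$ and when $t=0$. When $t\ge1$ and $u=\lambda^*$, we prove everything except the Q-rates and show that these can fail.

Notation is fixed in § 2 and the algorithm is stated in § 3. The assumptions and their first consequences are in § 4, and the theorem is proved in § 5. The exceptional case is examined in § 6.

## 2. Notation

Let $g(x)$ be the gradient of $f$ and $A(x)$ the Jacobian of $c$. The Lagrangian $f+\lambda^Tc$ has gradient $\bar g(x,\lambda)=g(x)+A(x)^T\lambda$ and Hessian $\bar G(x,\lambda)$ with respect to $x$. We write $z=(x,\lambda)$, denote the first $n$ components of such a vector by $[z]_x$, and put

$$F(z,\mu)=\begin{bmatrix}\bar g(x,\lambda)\\ c(x)-\mu(\lambda-u)\end{bmatrix},\qquad K(z,\mu)=\frac{\partial F}{\partial z}=\begin{bmatrix}\bar G(x,\lambda)&A(x)^T\\ A(x)&-\mu I\end{bmatrix}.$$

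The Kuhn–Tucker conditions for (1.1) are $F(z,0)=0$. As in [10], $K$ is said to satisfy the *second-order condition* if it is nonsingular with exactly $t$ negative eigenvalues. This property persists under small symmetric perturbations.

For $\mu>0$, let $\bar\lambda=\bar\lambda(x,\mu)=u+c(x)/\mu$. With derivatives of $\Phi$ taken with respect to $x$, we have

$$F(x,\bar\lambda,\mu)=(\nabla\Phi(x,\mu),\,0), \tag{2.1}$$

$$\nabla^2\Phi(x,\mu)=\bar G(x,\bar\lambda)+A(x)^TA(x)/\mu. \tag{2.2}$$

Thus $\nabla^2\Phi$ is the Schur complement of $-\mu I$ in $K=K(x,\bar\lambda,\mu)$. If $K$ satisfies the second-order condition, block elimination and Sylvester's law of inertia show that $\nabla^2\Phi$ is positive definite and that its inverse is the leading $n\times n$ block of $K^{-1}$ (see Gould [9]). The *Newton direction* $p=-(\nabla^2\Phi)^{-1}\nabla\Phi$ then satisfies

$$p=-\big[K(x,\bar\lambda,\mu)^{-1}F(x,\lambda,\mu)\big]_x\qquad\text{for every }\lambda\in R^t. \tag{2.3}$$

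For $\lambda=\bar\lambda$ this follows from (2.1). Any other $\lambda$ adds $K(0,\lambda-\bar\lambda)$ to $F$, which does not affect the right-hand side.

The norm $\|\cdot\|$ is Euclidean. A sequence $y_j\to x^*$ converges *two-step Q-linearly* if $\|y_{j+2}-x^*\|\le\theta_j\|y_j-x^*\|$ for large $j$, with $\limsup\theta_j<1$. It converges *two-step Q-superlinearly* if this holds with $\theta_j\to0$. It has the corresponding *R-rate* if its errors are bounded by a null sequence with that Q-rate.

## 3. Algorithm

The following is the method of [10], run without its final stopping test.

**Step 0** [Initialization]. Choose $x_{0,0}$ and positive constants $\gamma,\tau,\varepsilon,\mu_0,\beta_1,\beta_2$ with $\beta_1<\frac12$ and $\beta_1<\beta_2<1$. Set $k=0$.

**Step 1** [Inner iteration]. For $l=0,1,\dots$, do the following with $x=x_{k,l}$ and $\mu=\mu_k$.

*Step 1.1.* If

$$\|\nabla\Phi(x,\mu)\|\le\gamma\mu, \tag{3.1}$$

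set $z_k=(x_k,\lambda_k)=(x,\bar\lambda(x,\mu))$ and go to Step 2.

*Step 1.2.* Choose $p\ne0$ with

$$-\nabla\Phi(x,\mu)^Tp\ge\varepsilon\mu\,\|\nabla\Phi(x,\mu)\|\,\|p\|. \tag{3.2}$$

The Newton direction must be chosen if $K(x,\bar\lambda,\mu)$ satisfies the second-order condition and this direction satisfies (3.2).

*Step 1.3.* Set $x_{k,l+1}=x+\alpha p$, where $\alpha>0$ satisfies

$$\Phi(x+\alpha p,\mu)\le\Phi(x,\mu)+\beta_1\alpha\nabla\Phi(x,\mu)^Tp, \tag{3.3}$$

$$\nabla\Phi(x+\alpha p,\mu)^Tp\ge\beta_2\nabla\Phi(x,\mu)^Tp. \tag{3.4}$$

For the Newton direction, $\alpha=1$ is tried first and is taken if acceptable.

**Step 2** [New parameter]. Choose $\mu_{k+1}\in(0,\mu_k)$.

**Step 3** [Extrapolation]. If $K(z_k,\mu_k)$ satisfies the second-order condition, set

$$\hat x_k=\big[z_k-K(z_k,\mu_k)^{-1}F(z_k,\mu_{k+1})\big]_x, \tag{3.5}$$

and if not, set $\hat x_k=x_k$. Let $x_{k+1,0}=\hat x_k$ if

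$$\|\nabla\Phi(\hat x_k,\mu_{k+1})\|\le\max\big(\tau,\|\nabla\Phi(x_k,\mu_{k+1})\|\big), \tag{3.6}$$

and $x_{k+1,0}=x_k$ otherwise. Increase $k$ by one and return to Step 1.

By the *iterates* we mean all the points $x_{k,l}$, listed in the order in which they are generated. An *evaluation* is the computation of $f$, $c$ and their first two derivatives at one point.

## 4. General assumptions and consequences

> *Assumption* 1 (A.1). The iterates are bounded.

A standard argument (cf. Dennis and Schnabel [5, Thm. 6.3.3]) shows that each inner iteration is then finite. Suppose that (3.1) always fails for some fixed $\mu$. Since $\Phi$ is bounded on the iterates, (3.2) and (3.3) give $\alpha p\to0$. But (3.2) and (3.4) give $\|\nabla\Phi(x+\alpha p,\mu)-\nabla\Phi(x,\mu)\|\ge(1-\beta_2)\varepsilon\gamma\mu^2$, which contradicts the uniform continuity of $\nabla\Phi$ on bounded sets. Hence $\{x_k\}$ is an infinite sequence and has a limit point.

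> *Assumption* 2 (A.2). At some limit point $x^*$ of $\{x_k\}$, the matrix $A^*=A(x^*)$ has full row rank and $K^*=K(z^*,0)$ satisfies the second-order condition. Here $z^*=(x^*,\lambda^*)$ and $\lambda^*=-(A^*A^{*T})^{-1}A^*g(x^*)$.
>
> *Assumption* 3 (A.3). The second derivatives of $f$ and $c$ are Lipschitz continuous near $x^*$.
>
> *Assumption* 4 (A.4). $\mu_k^2=o(\mu_{k+1})$.

*Remark.* These conditions follow from (AS.1), (AS.3), (AS.4), and (AS.6) of [10], respectively. (The domain on which [10] bounds the third derivatives is understood, as in the Taylor expansions there, to contain a neighbourhood of $x^*$.) Since $\mu_k<\mu_k^2/\mu_{k+1}$, (A.4) implies that $\mu_k\to0$, so we need neither (AS.2) nor (AS.5).

By (2.1) and (3.1),

$$\bar g(x_k,\lambda_k)=O(\mu_k)\quad\text{and}\quad c(x_k)=\mu_k(\lambda_k-u). \tag{4.1}$$

Along a subsequence on which $x_k\to x^*$, the first relation and the full rank of $A^*$ give $\lambda_k\to\lambda^*$. Thus $z^*$ is a limit point of $\{z_k\}$, and passing to the limit in (4.1) gives $F(z^*,0)=0$.

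Now define

$$d=(v,w)=K^{*-1}(0,\lambda^*-u),\qquad\text{so that}\qquad A^*v=\lambda^*-u. \tag{4.2}$$

At $(z^*,0)$ we have $\partial F/\partial z=K^*$ and $\partial F/\partial\mu=-K^*d$. Taylor's theorem and (A.3) therefore give our basic expansion,

$$F(z,\mu)=K^*(z-z^*-\mu d)+O(\|z-z^*\|^2+\mu^2). \tag{4.3}$$

Taking $\mu=0$ in (4.3), we find a ball $U$ centred at $z^*$ and a constant $\kappa$ such that $\|z-z^*\|\le\kappa\|F(z,0)\|$ on $U$. The set $\mathcal K=\{k:z_k\in U\}$ is infinite. On it the $\lambda_k$ are bounded, so (4.1) gives $F(z_k,0)=O(\mu_k)$. Hence

$$z_k=z^*+O(\mu_k)\qquad(k\in\mathcal K). \tag{4.4}$$

## 5. Convergence results

We show first that extrapolation produces a point of the form (1.3), and then that one Newton step from any such point completes the inner iteration.

**LEMMA 5.1.** *Suppose that* (A.1)–(A.4) *hold. Then $\hat x_k=x^*+\mu_{k+1}v+o(\mu_{k+1})$ as $k\in\mathcal K$ tends to infinity.*

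*Proof.* By (4.4), $K(z_k,\mu_k)=K^*+O(\mu_k)$. For large $k\in\mathcal K$, this matrix therefore satisfies the second-order condition and has inverse $K^{*-1}+O(\mu_k)$. Since $z_k-z^*-\mu_{k+1}d=O(\mu_k)$, the expansion (4.3) gives

$$K(z_k,\mu_k)^{-1}F(z_k,\mu_{k+1})=z_k-z^*-\mu_{k+1}d+O(\mu_k^2).$$

Substitute this in (3.5) and use (A.4). □

**LEMMA 5.2.** *Suppose that* (A.1)–(A.4) *hold, and let $(x,\mu)$ run through any sequence for which $\mu\to0_+$ and $x=x^*+\mu v+o(\mu)$. Then:*

(i) *$\bar\lambda(x,\mu)\to\lambda^*$ and $\nabla\Phi(x,\mu)\to0$.*

(ii) *Ultimately $K(x,\bar\lambda,\mu)$ satisfies the second-order condition, and the Newton direction $p$ is $o(\mu)$.*

(iii) *Ultimately $p$ satisfies* (3.2), *$\alpha=1$ satisfies* (3.3) *and* (3.4), *and $x+p$ satisfies* (3.1).

*Proof.* Put $\lambda=\lambda^*+\mu w$. By (4.3), $F(x,\lambda,\mu)=o(\mu)$. The second block of this vector is $\mu(\bar\lambda-\lambda)$, so $\bar\lambda\to\lambda^*$. Hence $\nabla\Phi=\bar g(x,\bar\lambda)\to0$ and $K(x,\bar\lambda,\mu)\to K^*$. In particular, $K(x,\bar\lambda,\mu)$ ultimately satisfies the second-order condition and has a bounded inverse, and (2.3) gives $p=o(\mu)$. This proves (i) and (ii).

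For (iii), we suppress the argument $\mu$ and put $H=\nabla^2\Phi(x)$. This matrix is positive definite, and $H^{-1}$ is bounded because it is a block of $K(x,\bar\lambda,\mu)^{-1}$. Also $H=O(1/\mu)$ by (2.2). Consequently, for some constant $m>0$, the number

$$q=-\nabla\Phi(x)^Tp=p^THp=\nabla\Phi(x)^TH^{-1}\nabla\Phi(x)$$

satisfies

$$q\ge m\|p\|^2\quad\text{and}\quad q\ge m\mu\|\nabla\Phi(x)\|^2. \tag{5.1}$$

Multiplying these inequalities gives $q\ge m\sqrt\mu\,\|\nabla\Phi(x)\|\,\|p\|$, which implies (3.2) for small $\mu$.

By (1.2) and (A.3), $\nabla^2\Phi$ has Lipschitz constant $O(1/\mu)$ near $x^*$. Since $p=o(\mu)$, it equals $H+o(1)$ on the segment from $x$ to $x+p$. Therefore

$$\nabla\Phi(x+sp)=(1-s)\nabla\Phi(x)+o(\|p\|)\qquad\text{uniformly for }0\le s\le1.$$

At $s=1$ this gives $\nabla\Phi(x+p)=o(\mu)$, and so (3.1) holds at $x+p$. Taking the inner product with $p$ and using (5.1), we obtain

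$$\nabla\Phi(x+sp)^Tp=-(1-s)q+o(q).$$

At $s=1$ this gives (3.4), because $\beta_2>0$. Integration over $[0,1]$ gives $\Phi(x+p)-\Phi(x)=-\frac12q+o(q)$, and hence (3.3), because $\beta_1<\frac12$. □

The main theorem now follows.

**THEOREM 5.3.** *Suppose that* (A.1)–(A.4) *hold. Then:*

(i) *The whole sequence $\{z_k\}$ converges to the Kuhn–Tucker pair $z^*$. For all large $k$, the $(k+1)$st inner iteration starts at $\hat x_k$ and ends either there or after one Newton step with $\alpha=1$. Each outer iteration thus ultimately costs at most two evaluations.*

(ii) *The iterates satisfy $x_{k,l}=x^*+\mu_kv+o(\mu_k)$. They converge two-step R-linearly if $\{\mu_k\}$ converges Q-linearly, and two-step R-superlinearly if $\{\mu_k\}$ converges Q-superlinearly.*

(iii) *If $t\ge1$ and $u\ne\lambda^*$, the rates in* (ii) *are two-step Q-rates, and*

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=(1+o(1))\frac{\mu_{k+1}}{\mu_k}.$$

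(iv) *If $t=0$, each outer iteration ultimately costs one evaluation, and the iterates converge Q-quadratically.*

*Proof.* By Lemma 5.1, we may apply Lemma 5.2 to $(\hat x_k,\mu_{k+1})$, $k\in\mathcal K$. For large $k\in\mathcal K$, part (i) of Lemma 5.2 gives (3.6), so that $x_{k+1,0}=\hat x_k$. Parts (ii) and (iii) show that $x_{k+1}$ is either $\hat x_k$ or $\hat x_k+p$, where $p=o(\mu_{k+1})$ is the Newton direction. Evaluations are needed only at these two points. In either case

$$x_{k+1}=x^*+\mu_{k+1}v+o(\mu_{k+1}),$$

and Lemma 5.2(i) gives $z_{k+1}\to z^*$ for $k\in\mathcal K$. Thus $k+1\in\mathcal K$ for all large $k\in\mathcal K$. As $\mathcal K$ is infinite, it contains all large integers. This proves (i) and the estimate in (ii).

If a sufficiently late iterate belongs to outer iteration $k$, the iterate two places after it belongs to outer iteration $k+1$ or $k+2$. Its penalty parameter is therefore at most $\mu_{k+1}$. Since $\|x_{k,l}-x^*\|=\mu_k(\|v\|+o(1))$, the R-rates follow. If $u\ne\lambda^*$, then $v\neq0$ by (4.2), so the error is multiplied over these two steps by at most $(1+o(1))\mu_{k+1}/\mu_k$. The same error estimate gives the displayed ratio, and (iii) is proved.

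Finally, if $t=0$, then $F=\nabla\Phi=g$ and $v=0$. Lemma 5.1 gives $g(\hat x_k)=o(\mu_{k+1})$, so ultimately $x_{k+1}=\hat x_k$. By (3.5) this is Newton's iteration for $g(x)=0$. It converges Q-quadratically because $K^*=\nabla^2f(x^*)$ is nonsingular and (A.3) holds. □

## 6. Comments

It remains to consider the Q-rates when $t\ge1$ and $u=\lambda^*$. We write $\sigma_k=\mu_{k+1}/\mu_k$.

(i) The condition $u\neq\lambda^*$ cannot be removed from Theorem 5.3(iii). When $u=\lambda^*$, extrapolation may do little more than reverse the sign of the error, while the error is already so small that no Newton step is requested.

**PROBLEM 6.1.** Minimize $x^4/4$ subject to $x=0$, where $x\in R$. Take $u=0$, $x_{0,0}=0.1$, $\mu_k=1/(k+1)!$, and the constants used in the experiments of [10], namely $\gamma=1$, $\tau=0.1$, $\varepsilon=10^{-10}$, $\beta_1=10^{-4}$, and $\beta_2=0.1$.

**PROPOSITION 6.2.** *Problem* 6.1 *satisfies* (A.1)–(A.4), *as well as* (AS.1)–(AS.6) *of* [10], *and $\{\mu_k\}$ converges Q-superlinearly. Nevertheless, neither the sequence of iterates nor $\{x_k\}$ converges two-step Q-linearly.*

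*Proof.* Here $x^*=\lambda^*=0$ and $\Phi=x^4/4+x^2/(2\mu)$. Every matrix $K$ with $\mu\ge0$ has determinant $-1-3\mu x^2<0$ and so satisfies the second-order condition. Direct calculation shows that a Newton step takes $x$ to $\theta x$, and that $\hat x_k=-\rho_kx_k$, where

$$\theta=\frac{2\mu x^2}{1+3\mu x^2},\qquad \rho_k=\frac{1-\sigma_k-2\mu_kx_k^2}{1+3\mu_kx_k^2},\qquad\sigma_k=\frac1{k+2}.$$

For $0<|x|\le0.1$ and $\mu\le1$, we have $0<\theta\le0.02$, and the Newton step $p=(\theta-1)x$ is accepted. Indeed, (3.2) is trivial in one dimension, and (3.4) follows from $\Phi'(\theta x)/\Phi'(x)\le\theta$. Condition (3.3) follows from $\Phi(\theta x)\le\theta^2\Phi(x)$ and $-\Phi'(x)p\le x\Phi'(x)\le4\Phi(x)$. Likewise $0<\rho_k<1$ when $0<|x_k|\le0.1$. By induction, the iterates are nonzero and nonincreasing in modulus, and so $\rho_k\to1$.

Since $|x|/\mu\le|\Phi'(x)|\le2|x|/\mu$, the test (3.1) implies $|x|\le\mu^2$ and is implied by $|x|\le\mu^2/2$. In particular $x_k\to0$. The data are polynomial, $\sigma_k\to0$, and $\mu_k^2/\mu_{k+1}=(k+2)/(k+1)!\to0$, so all the assumptions hold.

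If the $k$th inner iteration takes a Newton step and $k$ is large, then

$$|x_k|\le2|x_{k-1}|^3\le2\mu_{k-1}^6\le\tfrac12\mu_{k+2}^2,$$

so the next two inner iterations take no step. Thus, whether Newton steps occur finitely or infinitely often, there are infinitely many $k$ for which inner iterations $k+1$ and $k+2$ take no step. For large such $k$, Theorem 5.3(i) shows that $x_k$, $x_{k+1}=\hat x_k$, and $x_{k+2}=\hat x_{k+1}$ are consecutive iterates. Along these indices $x_{k+2}/x_k=\rho_k\rho_{k+1}\to1$. □

(ii) The example depends on $\sigma_k$ tending to zero. If the parameters decrease no faster than linearly, a Q-linear rate can be recovered in a suitable norm.

**PROPOSITION 6.3.** *Suppose that* (A.1)–(A.4) *hold, that $u=\lambda^*$, and that $\liminf\sigma_k>0$. Then the iterates converge (one-step) Q-linearly in some norm on $R^n$.*

*Proof.* Define $Pe=[K^{*-1}(0,A^*e)]_x$. Then $A^*P=A^*$, and so $P^2=P$. In the norm $\|e\|_P=\|Pe\|+\|e-Pe\|$ we therefore have $\|Pe\|_P\le\|e\|_P$.

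Let $x=x^*+e$ be an iterate with parameter $\mu$. By Theorem 5.3(ii) and Lemma 5.2(i), $K(x,\bar\lambda,\mu)\to K^*$. Since $u=\lambda^*$, we have $F(x,\lambda^*,\mu)=K^*(e,0)+o(\|e\|)$. Hence, by (2.3), the Newton direction at $x$ is $-e+o(\|e\|)$, and a Newton step multiplies the error by $o(1)$.

If $x=x_k$, then $F(z_k,\mu_{k+1})=F(z_k,\mu_k)+(1-\sigma_k)(0,c(x_k))$ and $c(x_k)=A^*e+o(\|e\|)$. Thus (3.5) and the preceding estimate of the Newton direction give

$$\hat x_k-x^*=-(1-\sigma_k)Pe+o(\|e\|).$$

An extrapolation therefore multiplies $\|e\|_P$ by at most $1-\sigma_k+o(1)$. By Theorem 5.3(i), every sufficiently late step is of one of these two kinds. □
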